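# Task Sparsity Binds Binary Attributes to Objects up to a Sharp Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we ask when *task sparsity* forces a representation to bind attributes to objects. A scene of $K$ objects with $d$ binary attributes is encoded in $K$ unordered binary slots. Each task concerns $k$ attributes, where $2\le k<d$, and an arbitrary nonlinear head reads the slots through a mask that they all share. We first characterize the sparsest codes of width $d$ that give exact $k$-way count tables. They must equal the objects in every scene, up to relabeling, if and only if $K<2^k$. Our main result shows that uniformly random scenes allow polynomially many objects. Fix $k$, let $K=o(d^{k-1})$, and consider a code of any width whose bits are jointly independent and uniform. If it answers one conjunctive counting question per $k$-set with vanishing error and average mask size $k+o(1)$, then it recovers all but a vanishing fraction of the object–attribute matrix, up to the order and signs of its rows and columns. The capacity is sharp: if $K/d^{k-1}\to\infty$ and $\log K=o(d)$, an equally sparse lossless code can answer these questions with vanishing error while matching the objects only at chance level.

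## 1 Introduction

A red cube beside a blue sphere has the same attributes as a blue cube beside a red sphere. A representation of a scene must therefore record which attributes belong together. This is the *binding problem* (Treisman & Gelade, 1980; Greff et al., 2020). Object-centric models address it with an unordered set of *slots*, in the hope that each slot will hold one object.

What makes a slot hold one object? Existing guarantees mostly rely on assumptions about how images are generated (Brady et al., 2023). Recently, Park et al. (2026) proposed DTS, which trains binary slots on scene-level questions and penalizes the number of dimensions that each question reads. In their experiments, the slots recover the attributes of individual objects. Their identifiability theorem concerns a single ordered vector of factors, so it does not address this outcome.

The main difficulty is that the penalty says nothing about objects. The mask selects the same dimensions in every slot, and the head sees all the slots. Moreover, a nonlinear head does not have to count slots in order to count objects. It could read its answer from the low-order digits of an unrelated statistic.

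We show that sparsity over attributes nevertheless forces binding, and we determine how many objects it can bind. With $K$ slots, $d$ binary attributes and tasks on $k$ attributes, there are two capacities. For exact count tables and slots of width $d$, *every* scene is recovered precisely when $K<2^k$. For approximate counting from a code with independent bits, a *uniformly random* scene is approximately recovered, up to signs, when $K=o(d^{k-1})$. This order cannot be improved. Neither result assumes that the renderer, the encoder or the heads are smooth or compositional.

## 2 Related Works

**Disentanglement from Task Sparsity.** Lachapelle et al. (2023) and Fumero et al. (2023) identify factors with sparse linear heads. Zheng et al. (2026) identify task-relevant variables as a group in a nonparametric model. The closest work is Park et al. (2026), from which we take the shared mask and the objective. Their theorem treats exact optimizers for an ordered binary vector of known dimension. We treat unordered sets, and Theorem 3 covers approximate optimizers of any width, subject to independence.

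**Identifiable Object-Centric Representations.** Brady et al. (2023) and Wiedemer et al. (2024) identify slots through structural conditions on the decoder. Kori et al. (2024) use a mixture prior and a piecewise affine decoder, and Mansouri et al. (2024) use perturbed pairs of observations. Huang et al. (2026) measure the binding information in trained networks. To our knowledge, no earlier result derives objects from a sparsity penalty on attributes.

**Recovering Sets from Marginals.** If each head simply counts slots, our question becomes one of recovering a multiset from its marginals. The bound $2^k$ is then the classical size bound for null designs (Frankl & Pach, 1983), and the random case is a tensor decomposition problem (Anari et al., 2018; Wein, 2023; see also *Tensor Decomposition Beyond the Spectral Threshold*, 2026). The scale $d^{k-1}$ is familiar from higher-order associative memories (Newman, 1988; Krotov & Hopfield, 2016). Our contribution is that the same thresholds govern *unknown nonlinear heads and unknown masks*, chosen jointly with the encoder.

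## 3 Preliminaries

**Problem setting (binding).** Fix $2\le k<d$. A *scene* is a matrix $Z\in\{\pm1\}^{K\times d}$ up to row order, with one row per object. Its entries are independent and uniform. An encoder maps an image of the scene to a *code* $W\in\{\pm1\}^{K\times D}$, also up to row order, with one row per slot. Rendering and encoding may be arbitrary and random, so only the joint law of $(Z,W)$ matters. We list the rows of both matrices in independent uniformly random orders. A code is *lossless* if $D=d$ and it is a bijective function of the scene.

The *table* $[Z_S]$ is the multiset of rows of $Z$ restricted to the columns $S$. It carries the same information as the statistics
$$T_R(Z)=\frac1{\sqrt K}\sum_{b=1}^K\prod_{i\in R}Z_{bi},\qquad \emptyset\ne R\subseteq S.$$
These statistics are orthonormal and satisfy $\mathbb E\,T_R^4\le3$.

**Tasks.** There is one task for each $k$-set $S\subseteq[d]$. It has a mask $J_S\subseteq[D]$, which does not depend on the image, and a head $g_S$, which is any function of $[W_{J_S}]$. The sparsity objective is $\mathcal L_{\rm sp}=\mathbb E_S|J_S|$ for uniform $S$.

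A *table task* asks for $[Z_S]$. A code with its masks is *sufficient* if some heads answer all table tasks exactly.

A *counting task* asks how many objects satisfy one predicate $f_S:\{\pm1\}^S\to\{0,1\}$. We require all Fourier coefficients of $f_S$ to be nonzero, so that $|\hat f_S(R)|\ge2^{-k}$. This holds for conjunctions and disjunctions of $k$ literals, as in "how many small red cubes are there?" The normalized label and the loss are
$$Y_S=\sum_{\emptyset\ne R\subseteq S}\hat f_S(R)\,T_R(Z),\qquad \mathcal L_{\rm task}=\mathbb E_S\,\mathbb E\min\{1,(g_S-Y_S)^2\}.$$
Thus $Y_S$ is the count, centered and divided by $\sqrt K$.

**Binding error.** For $K\times n$ sign matrices, let
$$\Delta(Z,V)=\min_{\pi,\rho,s}\frac1{Kn}\,\#\{(b,i):V_{\pi(b),i}\ne\rho_bs_iZ_{bi}\},$$
where $\pi$ is a permutation of the rows, $\rho\in\{\pm1\}^K$ and $s\in\{\pm1\}^n$. The *binding error* is
$$\mathcal E=\min_{\sigma:[d]\to[D]}\mathbb E\,\Delta(Z,W_\sigma),$$
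where column $i$ of $W_\sigma$ is column $\sigma(i)$ of $W$. The map $\sigma$ is the same for all scenes. Chance level is $1/2$. All limits take $d\to\infty$ with $k$ fixed.

## 4 Where Binding is Possible

We first show where sparsity cannot force binding (Section 4.1). We then characterize the exact optimizers (Section 4.2) and establish binding for approximate optimizers up to the capacity (Section 4.3).

### 4.1 Binding can fail with wide masks or too many objects

**Theorem 1** (Limits of Binding)**.** *Suppose $\log d=o(K)$ and $\log K=o(d)$.*

*(a) There is a lossless, sufficient code with all $|J_S|\le k+\lceil3\log_2K\rceil$ and $\mathcal E\to1/2$.*

*(b) If $K/d^{k-1}\to\infty$, there is a lossless code with $J_S=S$, $\mathcal L_{\rm task}\to0$ and $\mathcal E\to1/2$. If $K/(d^{k-1}\log K)\to\infty$, it can also be made sufficient.*

By part (a), slots, perfect reconstruction and perfect answers do not imply binding, even with logarithmic masks.

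### 4.2 Sparse tasks bind every scene when objects are few

A *polarity change* negates column $i$ whenever the absolute value of its sum lies in a prescribed set $F_i$. This operation is its own inverse. A *relabeling* is a fixed permutation of the columns followed by a polarity change. Relabelings preserve the number of columns that any task needs.

**Theorem 2** (Exact Optimizers)**.** *Let $D=d$ and $K\ge1$. Every sufficient code has $\mathcal L_{\rm sp}\ge k$. A code admits sufficient masks with $\mathcal L_{\rm sp}=k$ if and only if, after a relabeling, $[W_S]=[Z_S]$ almost surely for all $k$-sets $S$. This holds for every scene distribution with full support.*

**Corollary 1.** *Let $D=d$. Every optimizer is a relabeling of the true scene if and only if $K<2^k$. If $K\le d/2$ and scenes are uniform, every optimizer, after a relabeling, equals the true scene with probability $1-o(1)$.*

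### 4.3 Sparse tasks bind typical scenes up to the capacity

**Assumption 1** (Independent Code)**.** *The total variation distance between the law of $W$ and the uniform law on $\{\pm1\}^{K\times D}$ tends to zero.*

Every lossless code satisfies Assumption 1 when $\log K=o(d)$. Indeed, scenes with distinct objects are equally likely, and they make up a $1-o(1)$ fraction of scenes both by probability and by number. So the scene is nearly uniform over multisets, and bijections preserve this.

**Theorem 3** (Binding from Task Sparsity)**.** *Let $K=o(d^{k-1})$, and let the width $D$ be arbitrary. Suppose that scenes are uniform, Assumption 1 holds, and $\mathcal L_{\rm task}\to0$ on counting tasks. Then $\mathcal L_{\rm sp}\ge k-o(1)$. If also $\mathcal L_{\rm sp}\le k+o(1)$, then*
$$\mathcal E\to0.$$

The code in Theorem 1(b) satisfies every hypothesis except the bound on $K$. Hence the capacity has order exactly $d^{k-1}$, with no logarithmic factor. Questions about two attributes bind $o(d)$ objects, and questions about three bind $o(d^2)$.

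**Scope of Theorem 3.** Assumption 1 is stronger than the pairwise independence that DTS encourages. The number of slots equals the number of objects, and losses are population losses. Recovery is up to row and column signs that may depend on the scene. Theorem 2 shows that such column signs are unavoidable. We do not claim the same for row signs.

## 5 How Sparsity Forces Binding

The proof of Theorem 3 has three steps.

**Masks align with attributes.** A mask that answers one counting question must approximately determine the whole table. A few columns of unordered slots carry only $O(\log K)$ bits, so different attributes need different columns.

**Heads are forced to count.** We split each head into a part that is affine in the highest-order statistic of its table and a remainder. Because slots are unordered, the remainder lies in representations of a permutation group that have dimension at least $cK^2$. This makes it almost uncorrelated with every possible object at once.

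**Counts determine objects.** The coefficients of the affine part depend on lower-order statistics. On a suitably sized sample of attributes, these have negligible entropy and can be decoupled from the code. What remains is an approximate identity between two sums of $K$ rank-one tensors, and we match their terms.

## 6 Closing Remarks

In this work, we showed that a penalty on attributes can identify objects from scene-level labels. In our binary model, the capacity is $2^k-1$ for exact recovery of all scenes, and of order $d^{k-1}$ for approximate recovery by independent codes.

Several questions remain open. We do not know whether Assumption 1 can be dropped from Theorem 3 when $D=d$. We also do not treat spare slots, yes/no labels, or approximate recovery with correlated objects. Finally, our results describe optimizers and give no efficient way to find them.

## A Proofs

The constants $c,C>0$ depend only on $k$, and "whp" means with probability $1-o(1)$. We use the following known results.

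- **(F1)** Any law on $\{\pm1\}^m$ with divergence $\mathrm{KL}$ from the uniform law can be coupled with it so that the expected fraction of differing bits is at most $\sqrt{\mathrm{KL}/(2m)}$ (Marton, 1986).
- **(F2)** A polynomial $X$ of degree $k$ in independent uniform signs satisfies $\|X\|_p\le(p-1)^{k/2}\|X\|_2$ for $p\ge2$ (O'Donnell, 2014).
- **(F3)** For independent processes $F_i(y)$, a 1-Lipschitz function $\psi$ and independent uniform signs $\epsilon_i$, symmetrization and contraction (Ledoux & Talagrand, 1991) give
$$\mathbb E\sup_y\sum_i\big(\psi(F_i(y))-\mathbb E\psi(F_i(y))\big)\le2\,\mathbb E\sup_y\sum_i\epsilon_iF_i(y).$$
- **(F4)** Under coordinate permutations, functions of $u\in\{\pm1\}^m$ split into copies of absolutely irreducible representations $V_j$, $0\le j\le m/2$, of dimension $\binom mj-\binom m{j-1}$. The copies of $V_0$ span the functions $F$ of $\sum_au_a$. Together with the copies of $V_1$, they have the same span as the functions $F$ and $u_aF$ (see Filmus, 2016).
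- **(F5)** If $K=o(n)$, all singular values of a uniform $K\times n$ sign matrix are $(1+o(1))\sqrt n$ whp (Vershynin, 2018).
- **(F6)** If $K\le d/2$, then whp the rows of a uniform $K\times d$ sign matrix are linearly independent, and their span contains no sign vectors except the rows and their negatives (Odlyzko, 1988).

We also use one entropy bound. Let $h$ be the binary entropy, let $Z$ be a uniform $K\times n$ sign matrix, and let $V$ be any random sign matrix of that size. Then
$$I(Z;V)\ge Kn\big(\log2-h(\mathbb E\Delta(Z,V))\big)-\log(K!\,2^{K+n}).\tag{1}$$
Indeed, $Z$ is determined by $V$, the minimizing $(\pi,\rho,s)$ and the pattern of errors. By subadditivity and concavity, this pattern has entropy at most $Kn\,h(\mathbb E\Delta)$.

### A.1 Proof of Theorem 1

In each part we choose a bijection of scenes at random, so that $I(Z;W)=o(Kd)$ under the law averaged over this choice. This suffices. The proof of (1), with $d\log d=o(Kd)$ further nats to specify $\sigma$, gives $\mathbb E\min_\sigma\Delta(Z,W_\sigma)\to1/2$. Hence some fixed bijection has $\mathcal E\to1/2$.

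(a) Let $q=\lceil3\log_2K\rceil$, and call the first $q$ entries of a row its *key*. Choose independent uniform permutations $\pi_i$ of $[K]$ for $i>q$. If the keys are distinct, sort the rows by key and apply $\pi_i$ to column $i$ for each $i>q$. Otherwise, which has probability at most $1/K$, leave the scene unchanged.

This is a bijection, and a head with mask $S\cup[q]$ can undo it on $S$. When the keys are distinct, the averaged law of $W$ depends on $Z$ only through the keys and the column sums. Therefore
$$I(Z;W)\le1+Kq+d\log(K+1)+d=o(Kd).$$

(b) Round every $T_R(Z)$ with $|R|\le k$ to a multiple of $\varepsilon\le1/2$, and call the resulting list $Q$. Each $T_R$ has variance one, so $H(Q)\le Cd^k\log(1/\varepsilon)$. This is $o(Kd)$ if $\varepsilon\to0$ slowly enough.

Group the scenes with distinct objects by the value of $Q$, and permute each group uniformly at random. Fix all other scenes, which have probability $o(1)$. Then $I(Z;W)\le H(Q)+o(Kd)=o(Kd)$. Since $|T_R(W)-T_R(Z)|\le\varepsilon$, heads that count slots have vanishing loss.

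Without rounding, $H(Q)\le Cd^k\log(K+1)$ and all $k$-way tables are preserved. This proves the last claim. □

### A.2 Proof of Theorem 2 and Corollary 1

We identify a column with its set of $+1$ entries, and call the size of this set its *margin*.

We use a gluing fact: a function of the scene that is determined by $[Z_S]$ and also by $[Z_{S'}]$ is determined by $[Z_{S\cap S'}]$. To see this, take two scenes with the same table on $S\cap S'$, and order their rows so that these columns coincide. Some third scene then agrees with the first on $S$ and with the second on $S'$.

**(The masks.)** The number of tables on $m$ columns is $\binom{K+2^m-1}{K}$, which is strictly increasing in $m$. Every true table occurs, so $|J_S|\ge k$.

Suppose $\mathcal L_{\rm sp}=k$. Then every $|J_S|=k$, every table on $J_S$ occurs, and $g_S$ is a bijection. So the margin of code column $j$ is a nonconstant function of $[Z_S]$ whenever $j\in J_S$. By gluing, all such $S$ share an attribute. Hence column $j$ serves at most $\binom{d-1}{k-1}$ tasks.

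The total mask size is $k\binom dk=d\binom{d-1}{k-1}$. So each column serves exactly the tasks containing some one attribute. If $m_i$ columns correspond to attribute $i$, then $\sum_{i\in S}m_i=k$ for every $S$. Since $k<d$, all $m_i=1$. We may thus permute the columns so that $J_S=S$.

By gluing, $[W_R]=h_R([Z_R])$ for some map $h_R$ whenever $1\le|R|\le k$. Each $h_R$ is onto, hence bijective, and these maps commute with taking marginals.

**(Margins are preserved.)** There are $(m+1)(K-m+1)$ pair tables with first margin $m$. Since $h_{ij}$ is bijective, $h_i(m)\in\{m,K-m\}$. After a polarity change, every $h_i$ is the identity.

**(Inclusions are preserved.)** We show that, after another polarity change, $h_{ij}$ preserves the set of empty cells of each $2\times2$ table. A table with a margin equal to $0$ or $K$ is determined by its margins, so we consider only the other tables. In particular, there is nothing to prove for $K=1$.

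If $K=2$, two columns of margin one are equal or opposite. Put $e_{ij}=1$ if $h_{ij}$ preserves these two tables, and $e_{ij}=-1$ if it swaps them. A scene with three equal columns of margin one gives $e_{ij}e_{jl}e_{il}=1$. Hence $e_{ij}=e_ie_j$ for some signs $e_i$, and a polarity change removes them.

Now let $K\ge3$, and let $i,j,l$ be distinct. Call a triple of pair tables on these columns *realizable* if it comes from one matrix. The bijection $(h_{ij},h_{il},h_{jl})$ maps the finite set of realizable triples into itself, and hence onto itself.

There are two tables on $(i,l)$ with margins $(m,1)$. They are indexed by the value $v=\pm1$ of column $i$ at the single element of column $l$. The map $h_{il}$ multiplies $v$ by a sign $e_{il}(m)$.

Let $\tau$ be a table on $(i,j)$ with margins $(m,m')$. Its cell $(v,v')$ is nonempty exactly when $\tau$ and the tables indexed by $v$ and $v'$ form a realizable triple. Therefore
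$$\text{cell }(v,v')\text{ of }\tau\text{ is empty}\iff\text{cell }(e_{il}(m)v,\ e_{jl}(m')v')\text{ of }h_{ij}(\tau)\text{ is empty}.\tag{2}$$

If $m=m'\ne K/2$, exactly one cell is nonempty in all tables with these margins. So (2) forces $e_{il}(m)=1$. If $K$ is even, (2) with margins $(K/2,1)$ gives $e_{il}(K/2)=e_{ij}(K/2)$. This sign depends only on $i$, and a polarity change at margin $K/2$ removes it. Now all signs in (2) are trivial.

**(Tables are preserved.)** Let $n_R(\tau)$ be the size of the intersection of the columns of a table $\tau$ on $R$, where $|R|\le k$. Choose $l\notin R$ and a scene with $[Z_R]=\tau$ and $Z_l=\bigcap_{i\in R}Z_i$. Then $|W_l|=n_R(\tau)$, and $W_l\subseteq W_i$ for every $i\in R$. Thus $n_R(h_R(\tau))\ge n_R(\tau)$.

Since $h_R$ is a bijection, summing over $\tau$ shows that equality always holds. By inclusion–exclusion, $[W_S]=[Z_S]$. Conversely, a head can undo a relabeling on the columns that it reads. This proves Theorem 2. □

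*Proof of Corollary 1.* Take two distinct scenes with the same $k$-way tables. The difference of their multiplicity functions is a nonzero function on the cube whose $k$-way marginals vanish.

Any such function has at least $2^k$ positive entries. This is clear for $k=0$. For $k\ge1$, split the cube along a coordinate that is not constant on the support, and apply induction to both halves. Hence the tables determine the scene if $K<2^k$.

If $K\ge2^k$, take the even patterns and the odd patterns on $k+1$ attributes, with all other attributes fixed. Pad both sets with the same additional objects. The two scenes have the same $k$-way tables. Encoding both as the first, and every other scene as itself, gives an optimizer that is not a relabeling.

Finally, equal pair tables give $W^\top W=Z^\top Z$, so the row spaces agree. By (F6), whp the rows of $W$ are a signed permutation of those of $Z$. Equal column sums and linear independence force all signs to be positive. □

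### A.3 Proof of Theorem 3

By a coupling, we may assume that $W$ is exactly uniform. This changes $\mathcal L_{\rm task}$ and $\mathcal E$ by $o(1)$.

#### A.3.1 Aligning the masks

Write $T_R=T_R(Z)$, and let $\mathbb E_J$ be conditional expectation given $W_J$. Since rows are in random order, $\mathbb E_JT_R$ is a function of $[W_J]$. In this subsection, norms and inner products are in $L^2$.

**Lemma A.1** (Alignment)**.** *We have $\mathcal L_{\rm sp}\ge k-o(1)$. If $\mathcal L_{\rm sp}\le k+o(1)$, there is a map $\sigma:[d]\to[D]$ such that, whp over $S$, $|\sigma(S)|=k$ and $\|T_R-\mathbb E_{\sigma(S)}T_R\|=o(1)$ for all nonempty $R\subseteq S$.*

*Proof.* Since $\mathbb EY_S^4\le C$, clipping the heads at a slowly growing level gives $\mathbb E_S\|Y_S-\mathbb E_{J_S}Y_S\|^2\to0$. The columns of $W$ are independent, so $\mathbb E_J=\sum_{A\subseteq J}\Pi_A$ for mutually orthogonal projections $\Pi_A$ (the Efron–Stein decomposition).

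View $S$ as a random ordered tuple, and let $R\ne R'$ be subtuples at fixed positions. By symmetry, assume that some position belongs to $R'$ but not to $R$. As the attribute at this position varies, $T_{R'}$ runs over $d-k+1$ orthonormal variables. Bessel's inequality gives
$$\mathbb E_S\sum_A\langle\Pi_AT_R,T_{R'}\rangle^2\le\frac1{d-k+1}.$$
So whp, $\langle\mathbb E_JT_R,T_{R'}\rangle=o(1)$ uniformly over $|J|\le k$, and hence
$$\|Y_S-\mathbb E_JY_S\|^2=\sum_R\hat f_S(R)^2\|T_R-\mathbb E_JT_R\|^2+o(1).$$
Call $S$ *good* if $|J_S|\le k$ and $\|T_R-\mathbb E_{J_S}T_R\|\le\varepsilon$ for all nonempty $R\subseteq S$. For some $\varepsilon\to0$, whp either $S$ is good or $|J_S|>k$.

Define $A_i=\{j:\|\sum_{A\ni j}\Pi_AT_i\|>\varepsilon\}$. If $i$ belongs to a good $S$, then $A_i\subseteq J_S$ and
$$\|T_i-\mathbb E_{A_i}T_i\|^2\le(k+1)\varepsilon^2.$$
Call such $i$ *regular*. Since $T_i$ is 1-subgaussian, the variational formula for divergence gives $\|\mathbb E_AT_i\|^2\le2I(T_i;[W_A])$. The $T_i$ are independent, so for $|A|\le k$,
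$$\sum_iI(T_i;[W_A])\le H([W_A])\le2^k\log(K+1).$$
Thus any one set equals $A_i$ for only $O(\log d)$ regular attributes.

Call a column a *hub* if it lies in $A_i$ for at least $\theta d$ regular $i$. There are at most $k/\theta$ hubs. If $\theta\to0$ slowly enough, only $o(d)$ regular attributes have $A_i$ contained in the hubs. Two regular members of a random $S$ share a non-hub column with probability $O(\theta)$.

So, outside an event of probability $o(1)$, a good $S$ has $k$ sets $A_i\subseteq J_S$ whose non-hub parts are nonempty and disjoint. This forces $|J_S|=k$, $A_i=\{\sigma(i)\}$ and $J_S=\sigma(S)$. Define $\sigma(i)$ arbitrarily when $A_i$ is not a singleton.

In particular $\Pr(|J_S|<k)\to0$, which gives the lower bound. If $\mathcal L_{\rm sp}\le k+o(1)$, then also $\Pr(|J_S|>k)\to0$. □

From now on, assume $\mathcal L_{\rm sp}\le k+o(1)$ and put $V=W_\sigma$.

#### A.3.2 Passing to a sample of attributes

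**Lemma A.2** (Sampling)**.** *Let $M$ be a uniform $n$-subset of $[d]$, independent of $(Z,V)$, with $\log(K+1)=o(n)$. If $\Delta(Z_M,V_M)\to0$ in probability, then so does $\Delta(Z,V)$.*

*Proof.* By Hoeffding's inequality, whp all $K^4$ averages $\frac1d\sum_iV_{ai}Z_{bi}V_{a'i}Z_{b'i}$ are within $o(1)$ of the corresponding averages over $M$. Let $\pi$ be optimal on $M$. Whp there is a set $B$ of $(1-o(1))K$ objects with $o(n)$ errors each. For $b,b'\in B$, $a=\pi(b)$ and $a'=\pi(b')$, the average above has absolute value $1-o(1)$. Fix $b'\in B$, put $s_i=V_{\pi(b'),i}Z_{b'i}$, and let $\rho_b$ be the sign of this average. □

By passing to subsequences, we may assume that $K$ is constant or that $K\to\infty$.

**Constant $K$.** By Lemma A.1 and rounding, $[Z_S]$ is predicted exactly from $[V_S]$ whp. Fix $n>k$. For all but an $o(1)$ fraction of $n$-sets $M$, the event that all tables inside $M$ are predicted correctly has probability $1-o(1)$. For large $d$, every scene on $M$ remains possible given this event.

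Apply Theorem 2 to the conditional law. It shows that $V_M$ and $Z_M$ have the same pair tables after negating some columns. No column permutation is needed, since the masks are already $J_S=S$.

With probability at least $1-K(1-2^{-K})^n$, every object is the only element of some column of $Z_M$. The pair tables with these columns then determine $Z_M$, so $\Delta(Z_M,V_M)=0$. Let $n\to\infty$ slowly and apply Lemma A.2.

**Growing $K$.** For the rest of the proof, let $K\to\infty$ and
$$n=\min\big\{\lfloor d/k\rfloor,\ \lceil(K\log K)^{1/(k-1)}\rceil\big\}.$$
Then
$$K=o(n^{k-1}),\qquad n^{k-1}\log K=o(Kn).\tag{3}$$
We work with matrices $W=(W^1,\dots,W^k)$ that have $k$ blocks of $n$ columns, with rows $w_a=(w_a^1,\dots,w_a^k)$. Inner products of vectors in $\mathbb R^n$ and of tensors indexed by $[n]^k$ are *averages* over the entries, and $\odot$ is the entrywise product. Write
$$y^\otimes=y^1\otimes\dots\otimes y^k,\qquad T(W)=K^{-1/2}\sum_aw_a^\otimes.$$
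The entry of $T(W)$ at $I\in[n]^k$ is $T_I(W)$, where $I$ selects one column from each block. For uniform $W$, these entries are pairwise independent. So $\|T(W)\|\to1$ in probability, and $\mathbb E\|T(W)\|^4\le3$.

#### A.3.3 Recovering objects from counts

Let $W$ be uniform, and let $\alpha$ be a fixed sign tensor. Put $\kappa_a(y)=\langle\alpha,(w_a\odot y)^\otimes\rangle$ for unit vectors $y^1,\dots,y^k$. For fixed $y$, these variables are independent and symmetric, with $|\kappa_a|\le1$ and variance $n^{-k}$. By (F2), $\mathbb E\exp(2cn|\kappa_a|^{2/k})\le C$.

Fix $0<\tau\le1$. Put $X_a=\kappa_a\mathbf 1[|\kappa_a|\le\tau]$ and $\lambda=cn\tau^{2/k-1}$. Then $\lambda|X_a|\le cn|\kappa_a|^{2/k}$, so Cauchy–Schwarz and (F2) give
$$\mathbb Ee^{\lambda X_a}\le1+\lambda^2\,\mathbb E\big[X_a^2e^{\lambda|X_a|}\big]\le1+C\lambda^2n^{-k}.$$
By (3), $K\lambda^2n^{-k}=o(n)$. Therefore
$$\Pr\Big(\Big|\sum_aX_a\Big|\ge t\Big)\le2\exp\big(-cn\tau^{2/k-1}t+o(n)\big).\tag{4}$$

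**Lemma A.3** (Decoupling)**.** *Let $W$ be uniform, and let $\Lambda$ be a random variable with $H(\Lambda)=o(Kn)$. There is a uniform $W'$, independent of $\Lambda$, that differs from $W$ in an expected $o(1)$ fraction of entries and satisfies $\mathbb E\|T(W)-T(W')\|^2\to0$.*

*Proof.* Apply (F1) conditionally on $\Lambda$. The mean divergence is $I(W;\Lambda)=o(Kn)$, which gives $W'$ and the bound on differing entries.

Use (4) with $\alpha\equiv1$, $\tau=1$ and a large constant $t$. Take a union bound over $1/(2k)$-nets of the $k$ unit spheres, whose product has size $e^{O(n)}$. This shows that whp $|\langle T(W),y^\otimes\rangle|\le C/\sqrt K$ for all unit $y^1,\dots,y^k$. The same holds for $W'$. Telescoping over the blocks, whp
$$\|T(W)-T(W')\|^2=\frac1{\sqrt K}\sum_a\langle T(W)-T(W'),\,w_a^\otimes-w_a'^{\otimes}\rangle\le\frac CK\sum_{a,l}\|w_a^l-w_a'^{\,l}\|=o(1).$$
Bounded fourth moments give convergence in expectation. □

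**Lemma A.4** (Matching)**.** *Let $W$ and $Z$ each be uniform, and let $\alpha$ be a random sign tensor independent of $W$. If $\|\alpha\odot T(W)-T(Z)\|\to0$ in probability, then $\Delta(Z^l,W^l)\to0$ in probability for each block $l$.*

*Proof.* Since $\log K=o(n)$, whp distinct rows of any one block of $W$ or $Z$ have inner product $o(1)$.

**(The case $k\ge3$.)** Fix a small $\delta>0$, and put $p(y)=\sum_a\kappa_a(y)$. By hypothesis, whp
$$\frac1K\sum_bp(z_b)=\langle\alpha\odot T(W),T(Z)\rangle=1-o(1).\tag{5}$$
Since $2/k<1$, we can choose $\tau$ so small that (4), with $t=\delta$, survives a union bound over all $2^{kn}$ sign vectors $y$. Thus whp, for every such $y$, the terms with $|\kappa_a(y)|\le\tau$ sum to at most $\delta$ in absolute value.

Let $A(y)$ index the remaining terms. The tensors $(w_a\odot y)^\otimes$ have unit norm and pairwise inner products $o(1)$, so $|A(y)|\le2/\tau^2$.

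Put $\theta=\delta\tau^2/(2k)$. View $\alpha$ as an operator from tensors on the blocks other than $l$ to vectors on block $l$. Its Hilbert–Schmidt norm is one. Let $P_l$ project onto its left singular vectors $\phi$ with singular value at least $\theta$. There are at most $\theta^{-2}$ of these, and $\|\phi\|_\infty\le1/\theta$ because $\alpha$ has sign entries.

Put $t_{al}=\|P_l(w_a^l\odot y^l)\|\le1$. Inserting the projections one at a time gives
$$|\kappa_a(y)|\le t_{a1}t_{a2}t_{a3}+k\theta.$$
By Hoeffding's inequality, whp the unit vectors $\phi\odot w_a^l$, indexed by $(\phi,a)$, have pairwise inner products $o(1)$. Only boundedly many have $a\in A(y)$. Hence $\sum_{a\in A(y)}t_{al}^2\le1+o(1)$, uniformly in $y$. By Cauchy–Schwarz,
$$p(y)\le2\delta+\sum_{a\in A(y)}t_{a1}t_{a2}t_{a3}\le2\delta+\max_{a\in A(y)}t_{a1}+o(1).\tag{6}$$

By (5), (6) and Markov's inequality, all but an $O(\sqrt\delta)$ fraction of objects have $p(z_b)\ge1-\sqrt\delta$. For each such $b$, some $a=a(b)\in A(z_b)$ has $t_{a1}\ge1-O(\sqrt\delta)$. Every other $a'\in A(z_b)$ then has $t_{a'1}=O(\delta^{1/4})$. By the same Cauchy–Schwarz bound, these other terms contribute $O(\delta^{1/4})$ in total. Therefore
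$$\langle\alpha,(w_{a(b)}\odot z_b)^\otimes\rangle\ge1-O(\delta^{1/4}).$$
For two such objects $b,b'$, it follows that
$$\prod_l\big\langle w_{a(b)}^l\odot z_b^l,\ w_{a(b')}^l\odot z_{b'}^l\big\rangle\ge1-O(\delta^{1/4}).$$
The rows of $Z$ are nearly orthogonal, so $b\mapsto a(b)$ is injective. Fixing $b'$ and taking $s=w_{a(b')}^l\odot z_{b'}^l$ gives $\Delta(Z^l,W^l)=O(\delta^{1/4})$. Now let $\delta\to0$.

**(The case $k=2$.)** For an $n\times n$ matrix $B$, the normalized Schatten 4-norm is given by $\|B\|_{S_4}^4=n^{-4}\sum B_{ij}B_{ij'}B_{i'j}B_{i'j'}$. Put $B=\alpha\odot T(W)$. For $i\ne i'$ and $j\ne j'$, the corresponding product of four entries of $T(W)$ has mean $1/K$. So
$$\mathbb E\|B\|_{S_4}^4=K^{-1}\,\mathbb E\|\alpha\|_{S_4}^4+O(1/n).$$
Since $T(Z)$ has rank at most $K$, Hölder's inequality gives, whp,
$$1-o(1)=\langle B,T(Z)\rangle\le K^{1/4}\|B\|_{S_4}\|T(Z)\|.$$
As $K=o(n)$, we obtain $\mathbb E\|\alpha\|_{S_4}^4\to1$. Hence whp there are $i',j'$ such that $\alpha_{ij}=\alpha_{ij'}\alpha_{i'j}\alpha_{i'j'}$ for all but $o(n^2)$ entries. Absorb these rank-one signs into the columns of $W$. Since $\alpha$ is independent of $W$, the matrix $W$ stays uniform, and now $\|T(W)-T(Z)\|\to0$ in probability.

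Write $W=(U,U')$ and $Z=(X,X')$. Then $\|U^\top U'-X^\top X'\|_F^2=o(Kn^2)$ whp. Multiply on the right by $X'^\top(X'X'^\top)^{-1}$. By (F5),
$$\|U^\top O-X^\top\|_F^2=o(Kn)$$
for a $K\times K$ matrix $O$ of operator norm at most $2$. So all but $o(K)$ columns $v_b$ of $O$ satisfy $\|U^\top v_b-x_b\|=o(1)$.

Let $\psi(t)=\big||t|-1\big|$, and let $u$ be uniform on $\{\pm1\}^K$. By (F3), applied to $-\psi$,
$$\mathbb E\sup_{|v|_2\le2}\Big(\mathbb E_u\psi(v^\top u)-\frac1n\sum_i\psi(v^\top U_i)\Big)\le4\sqrt{K/n}\to0,$$
where $|\cdot|_p$ is the ordinary $\ell_p$ norm. Since $x_b$ is a sign vector, $|v_b^\top u|\to1$ in $L^1(u)$. By (F2), this also holds in $L^4$.

We finish as in the linear case of Friedgut et al. (2002). The identity $\mathbb E(v^\top u)^4=3|v|_2^4-2|v|_4^4$ gives $|v_b|_2\to1$ and $|v_b|_4\to1$. So $v_b$ is within $o(1)$ of a signed coordinate vector, and $x_b$ is within $o(1)$ of a signed row of $U$. Near orthogonality makes this matching injective. The second block is symmetric. □

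#### A.3.4 Removing the nonlinear part of the heads

Let $\|A\|_\square=\max_y\langle A,y^\otimes\rangle$, where the maximum is over sign vectors.

**Lemma A.5** (Iterated Symmetrization)**.** *Let $U_{l,i}$, for $l\in[k]$ and $i\in[n]$, be independent. Let $A_I$ be a function of $(U_{l,i_l})_{l\le k}$ with $\mathbb EA_I^2\le\nu^2$. Suppose that, for all $l$ and $i$,*
$$\mathbb E\max_{\xi}\ \mathbb E_{U_{l,i}}\Big|n^{1-k}\sum_{I:\,i_l=i}\xi_IA_I\Big|\le\omega,$$
*where $\xi$ ranges over sign arrays and the inner expectation integrates only $U_{l,i}$. Then $\mathbb E\|A\|_\square\le C(\omega+\nu n^{-(k-1)/2})$.*

*Proof.* For independent uniform sign vectors $\epsilon^1,\dots,\epsilon^{k-1}$, put
$$M_l=\mathbb E\max_{y^{l+1},\dots,y^k}\langle A,\epsilon^1\otimes\dots\otimes\epsilon^l\otimes y^{l+1}\otimes\dots\otimes y^k\rangle.$$
Then $M_0=\mathbb E\|A\|_\square$. Maximizing first over $y^l$ gives $M_{l-1}=\mathbb E\max_y\frac1n\sum_i|F_i(y)|$, where $y=(y^{l+1},\dots,y^k)$ and $F_i$ is a signed average of the slice $i_l=i$.

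Given all variables except $U_{l,1},\dots,U_{l,n}$, the $F_i$ are independent. So (F3) gives $M_{l-1}\le\omega+2M_l$ for $l<k$. Finally, a second moment over the signs gives $M_{k-1}\le\nu n^{-(k-1)/2}$. □

Let $L_I=(T_R(W))_{\emptyset\ne R\subsetneq I}$ be the lower-order statistics of task $I$. The next lemma is where the symmetry of the slots is used. It bounds eigenvalues through their multiplicities, as in Gowers (2008).

**Lemma A.6** (Nonlinear Remainders Miss Every Object)**.** *Let $W$ be uniform. Let $r_I$ be a function of $[W_I]$ with $\mathbb Er_I^2\le1$, $\mathbb E[r_I^2\mid L_I]\le K$ and*
$$\mathbb E[r_I\mid L_I]=\mathbb E[r_IT_I(W)\mid L_I]=0.\tag{7}$$
*Then $\mathbb E\|r\|_\square=o(K^{-1/2})$.*

*Proof.* Fix one column $u$ of $W$. The tasks containing it are indexed by the $N=n^{k-1}$ tuples $R$ of columns from the other blocks. Regard $r_R=r_I(\cdot,W_R)$ as a random element of $L^2(\{\pm1\}^K)$, and put $\Gamma_{RR'}=\mathbb E_u[r_Rr_{R'}]$. By Lemma A.5, Cauchy–Schwarz and (3), it suffices to prove
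$$\mathbb E\max_\xi N^{-2}\sum_{R,R'}\xi_R\xi_{R'}\Gamma_{RR'}=o(1/K).\tag{8}$$
All bounds below are uniform in the chosen column.

**(Orthogonality.)** Let $Q\subsetneq R$. The row patterns of $W_Q$ divide the slots into cells. Let $F$ be any function of the sums of $u$ over these cells. We claim that $r_R$ is orthogonal to $F$ and to every $u_aF$.

Given $W_R$, the function $F$ is determined by $L_I$, because $Q\ne R$. The mean of $u_a$ given $W_R$ and $[W_I]$ is the average of $u$ over the slots whose row of $W_R$ equals row $a$. By Fourier expansion, this average is affine in $T_I(W)$, with coefficients determined by $W_R$ and $L_I$. By exchangeability, the law of $[W_I]$ given $(W_R,L_I)$ depends only on $L_I$. The claim now follows from (7).

**(Multiplicity.)** Condition on $W_Q$, and suppose that each of its cells has at least $2^{-k}K$ slots. This fails with probability at most $e^{-cK}$ for large $K$, and never fails if $Q=\emptyset$. Let $G$ be the group of permutations of slots within cells.

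The function $r_I$ is invariant under simultaneous row permutations, and the conditional law of $W_R$ is $G$-invariant. So the operator $\Sigma_R=\mathbb E[r_R\otimes r_R\mid W_Q]$ commutes with $G$.

By (F4), the irreducible constituents of $L^2(\{\pm1\}^K)$ under $G$ are tensor products with one $V_j$ for each cell. Orthogonality excludes from the range of $\Sigma_R$ those whose indices $j$ sum to at most one. Every other constituent has two factors $V_1$ or a factor with $j\ge2$, so it has dimension at least $cK^2$. Hence every nonzero eigenvalue of $\Sigma_R$ has multiplicity at least $cK^2$, and
$$\|\Sigma_R\|_{\rm op}\le CK^{-2}\operatorname{tr}\Sigma_R.\tag{9}$$

For $R\ne R'$, take $Q=R\cap R'$. Given $W_Q$, the functions $r_R$ and $r_{R'}$ are independent, so
$$\mathbb E[\Gamma_{RR'}^2\mid W_Q]=\operatorname{tr}(\Sigma_R\Sigma_{R'})\le CK^{-2}\operatorname{tr}\Sigma_R\operatorname{tr}\Sigma_{R'}.$$
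Each trace has mean at most one. The event that a cell is small is determined by the lower-order statistics of either task, so it contributes at most $Ke^{-cK}$ to $\mathbb E|\Gamma_{RR'}|$. By Cauchy–Schwarz,
$$\mathbb E|\Gamma_{RR'}|\le C/K\quad(R\ne R'),\qquad\mathbb E\Gamma_{RR'}^2\le C/K^2\quad(R\cap R'=\emptyset).\tag{10}$$

**(Cancellation.)** The diagonal terms in (8) contribute at most $1/N=o(1/K)$. By (10), distinct overlapping pairs contribute $O(1/(nK))$.

For disjoint pairs, put $m=\lfloor n/2\rfloor$. The average over disjoint pairs is an average of blocks $(R_p,R'_q)_{p,q\le m}$, over all choices of $2m$ mutually disjoint tuples. It therefore suffices to show that each block satisfies $\mathbb E\|(\Gamma_{R_pR'_q})\|_\square=o(1/K)$.

Apply Lemma A.5 to this $m\times m$ array, with the independent variables $W_{R_p}$ and $W_{R'_q}$. By (10), we may take $\nu=C/K$. By (9) with $Q=\emptyset$, and then (10), the quantity to be bounded by $\omega$ for a row is at most
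$$\frac CK\,\mathbb E\max_\xi\Big\|\frac1m\sum_q\xi_qr_{R'_q}\Big\|_{L^2}\le\frac CK\Big(\frac1m+\frac CK\Big)^{1/2}=o(1/K).$$
Columns are symmetric, and $\nu/\sqrt m=o(1/K)$. This proves (8). □

#### A.3.5 Completing the proof

Sample $k$ disjoint blocks of $n$ attributes uniformly at random. Choosing one attribute from each block gives a uniform $k$-set. By Lemma A.1 and Markov's inequality, all but an $o(1)$ fraction of samples satisfy
$$n^{-k}\sum_I\mathbb E\big(T_I(Z)-\mathbb E[T_I(Z)\mid[V_I]]\big)^2=o(1).\tag{11}$$
Fix any sequence of such samples, and restrict $Z$ and $V$ to them. By Lemma A.2, it suffices to show that $\Delta(Z^1,V^1)\to0$ in probability.

**(Few columns repeat.)** Let $Z''$ be a conditionally independent copy of $Z$ given $V$. By (11), $\mathbb E\|T(Z)-T(Z'')\|^2\to0$. Apply Lemma A.4 with $\alpha\equiv1$, and then (1) to each of the independent blocks of $Z$. This gives
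$$H(V)\ge I(Z;Z'')\ge\sum_lI(Z^l;Z''^{\,l})\ge(1-o(1))Kkn\log2.$$
So $V$ uses $(1-o(1))kn$ distinct columns of the code. Replace the repeated columns by fresh uniform ones, and call the resulting uniform matrix $W$. This affects an $o(1)$ fraction of entries and of tasks. Hence $g_I=\mathbb E[T_I(Z)\mid[W_I]]$ satisfies
$$\mathbb E\langle g,T(Z)\rangle=1-o(1),\qquad\mathbb Eg_I^2\le1,\qquad\mathbb Eg_I^4\le3,\qquad|g_I|\le\sqrt K.$$

**(Splitting the heads.)** Let $\tilde T_I$ be $T_I(W)$ standardized conditionally on $L_I$, with value zero if the conditional variance is zero. We claim that
$$\mathbb E(\tilde T_I-T_I(W))^2\to0.\tag{12}$$
By Stirling's formula, the multinomial point probabilities of $(L_I,T_I(W))$ are asymptotically proportional to the standard Gaussian density, uniformly on bounded sets. Given $L_I$, the last coordinate ranges over a progression with step $2^k/\sqrt K$. So its conditional law converges weakly to $N(0,1)$ in probability, and its conditional variance is at least $1-o(1)$ whp. Since $\mathbb ET_I(W)^2=1$, the conditional variance tends to one in $L^1$ and the conditional mean tends to zero in $L^2$. This proves (12).

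Now write
$$g_I=\beta_I+\alpha_I\tilde T_I+r_I,\qquad\beta_I=\mathbb E[g_I\mid L_I],\qquad\alpha_I=\mathbb E[g_I\tilde T_I\mid L_I].$$
Then (7) holds, and $\beta_I^2+\alpha_I^2+\mathbb E[r_I^2\mid L_I]=\mathbb E[g_I^2\mid L_I]$. In particular, $\mathbb E\alpha_I^2\le1$ and $\mathbb E\alpha_I^4\le3$.

**(Only the linear term survives.)** By Lemma A.6,
$$\mathbb E|\langle r,T(Z)\rangle|\le\sqrt K\,\mathbb E\|r\|_\square\to0.$$
The tensors $\alpha$ and $\beta$ are functions of $\Lambda=(L_I)_I$. By (3), $H(\Lambda)\le Cn^{k-1}\log(K+1)=o(Kn)$. Apply Lemma A.3 separately to $Z$ and to $W$, obtaining $Z'$ and $W'$, each independent of $\Lambda$. Then
$$\mathbb E\langle\beta,T(Z)\rangle=\mathbb E\langle\beta,T(Z')\rangle+o(1)=o(1).$$
It follows that $\mathbb E\langle\alpha\odot\tilde T,T(Z)\rangle=1-o(1)$. Since $\mathbb E\|\alpha\odot\tilde T\|^2\le1$, we get $\mathbb E\|\alpha\odot\tilde T-T(Z)\|^2\to0$.

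**(The coefficients are signs.)** Include a uniform $I$ in the expectations. By (12), Lemma A.3 and Cauchy–Schwarz,
$$\alpha_IT_I(W')-T_I(Z)\to0\quad\text{in }L^1.$$
The two factors in the first term are independent, so both terms have bounded fourth moments. Hence the convergence also holds in $L^2$.

The variables $T_I(W')$ and $T_I(Z)$ have the same mean absolute value, which is bounded away from zero. So $\mathbb E|\alpha_I|\to1$. Together with $\mathbb E\alpha_I^2\le1$, this gives $\mathbb E(|\alpha_I|-1)^2\to0$. With the convention $\operatorname{sign}(0)=1$, we conclude that
$$\mathbb E\|\operatorname{sign}(\alpha)\odot T(W')-T(Z)\|^2\to0.$$

Lemma A.4 now gives $\Delta(Z^1,W'^1)\to0$ in probability. The matrices $W'$, $W$ and $V$ differ in an expected $o(1)$ fraction of entries, so $\Delta(Z^1,V^1)\to0$ in probability. By Lemma A.2, $\mathcal E\to0$. □
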